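# The Calibration Complexity of Quantum Entanglement Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many gate tests are needed before choosing which qubits to entangle? Roll (2026) answered this for depth-three paths when every noise parameter is tested equally often, and left adaptive testing open. We keep that circuit family and its independent $ZZ$ errors, allow any bipartite query graph on $d$ qubits, and let the learner test one parameter at a time adaptively. On every graph, $O(d/\varepsilon^2)$ past requests determine the workload to accuracy $\varepsilon$. Calibration can cost far more. For each fixed entanglement depth $k\ge2$, the worst-case number of trials is $d^{2\pm o(1)}$ at a suitable accuracy $\varepsilon=d^{-o(1)}$, even when the workload is known. At small fixed accuracy, we bound the cost above and below by the density of Ruzsa–Szemerédi graphs, with a polynomial change of parameters between the bounds. Consequently, $d^{1+\Omega(1/\log\log d)}$ trials can be necessary. Moreover, $d^{1+o(1)}$ trials suffice at every fixed accuracy if and only if $n$-vertex bipartite graphs have at most $n^{o(1)}$ edge-disjoint induced matchings of linear size. On depth-three paths, adaptivity changes only constants.

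## 1 Introduction

An entangling gate lets a memory answer more queries, but a faulty gate spoils the answers at both of its endpoints. An encoder must therefore learn which queries will be requested and which gates can be trusted. Roll (2026) showed that these two costs are comparable on a $d$-qubit path of entanglement depth three. With $m$ past requests and $Q$ evenly spread calibration trials, the minimax excess error has order
$$\min\{1,\sqrt{d/m}+\sqrt{d/Q}\}.\tag{1}$$
The request term is an upper bound on every graph. We ask whether the calibration term extends as well, and how much a learner saves by choosing its tests.

Take two adjacent qubits in a larger memory, with equally likely queries. Serving one query needs no gate and gives contrasts $(1,0)$. Serving both needs a gate of reliability $\gamma$ and gives $(\gamma,\gamma)$. The gate is useful exactly when $\gamma>1/2$. A path contains linearly many such decisions.

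The number of gates does not determine the cost. On a complete bipartite graph, an allocation of depth $k$ that uses any gate serves at most $k$ queries. Under a uniform workload, all of the gates can be ignored with loss at most $k/d$. In general, an allocation is described by $d$ bits and uses $O(kd)$ gates. One might therefore expect a good learner to need about $d$ tests on any graph.

This expectation fails already for entangled pairs. The pairs in an allocation form an *induced* matching, and a graph can contain many large induced matchings with no edge in common. Their number bounds how many gates need testing (Theorem 1). Conversely, we build a memory in which each such matching is a separate candidate that takes many tests to assess (Theorem 2). At an accuracy of $d^{-o(1)}$, testing every gate is then optimal in the worst case, up to a factor $d^{o(1)}$. At fixed accuracy, near-linear calibration is equivalent to an extremal question about induced matchings (Theorem 3 and Corollary 1).

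## 2 The memory and its calibration

Let $\Gamma=(V,E)$ be a known bipartite graph on $d$ vertices. Query $i$ measures $K_i=X_i\prod_{j\sim i}Z_j$ and arrives with probability $\pi_i$. We apply the noisy preparation of Roll (2026, Section 5), stated there for paths, to $\Gamma$.

An *allocation of depth $k$* is a set $S\subseteq V$ such that every component of $\Gamma[S]$ has at most $k$ vertices and some component has odd size. To store a bit $G$, prepare the graph state of $\Gamma[S]$, leave the other qubits in $|0\rangle$, and apply $Z^G$ throughout $S$.

The CZ gate on an edge $e$ is independently followed by a $ZZ$ error with probability $(1-\gamma_e)/2$. The report for query $i$ has visibility $v_i$. We call the parameters $\gamma_e,v_i\in[0,1]$ the *channel*. Since $Z_iZ_j$ anticommutes with $K_i$ and $K_j$ and with no other generator, the contrasts and the score are
$$b_i(S)=\mathbf 1\{i\in S\}\,v_i\prod_{j\in S,\ j\sim i}\gamma_{ij},\qquad f(S)=\sum_i\pi_i\,b_i(S).\tag{2}$$
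The prediction error is $1/2-Df(S)/2$, where $D$ is the correlation between $G$ and the target label. The product of the generators in an odd component commutes with all the errors and has eigenvalue $(-1)^G$, so the bit is preserved. As in Roll's noisy theorem, the comparator is the best member of this circuit family, $f^*=\max_Sf(S)$.

A *calibration trial* names one parameter and returns an independent sign whose mean is that parameter. A learner may randomize and may choose each trial using earlier outcomes.

Let $Q_k(\Gamma,\varepsilon)$ be the least $Q$ such that, for every known workload $\pi$, some learner using at most $Q$ trials achieves
$$\mathbb E[f^*-f(\widehat S)]\le\varepsilon\qquad\text{for every channel.}$$
Its excess prediction error is then at most $D\varepsilon/2$. Let $Q_k(d,\varepsilon)$ be the maximum over bipartite graphs on $d$ vertices.

An unknown workload adds only the request term. Replacing $\pi$ by the empirical distribution $\widehat\pi$ of $m$ requests changes each score by at most $\|\widehat\pi-\pi\|_1/2$. Expected loss therefore rises by at most $\mathbb E\|\widehat\pi-\pi\|_1\le\sqrt{d/m}$. Our lower bounds disclose $\pi$, so they hold for any number of requests.

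Logarithms are natural unless marked. The positive constants $c,C$ are absolute and may differ between statements.

## 3 Which gates need to be tested?

A matching is *induced* if its endpoints span no other edge. Choosing one edge from each of several components of an allocation always gives an induced matching.

For $\rho>0$, let $\operatorname{rs}(\Gamma,\rho)$ be the largest $T$ such that some nonempty induced subgraph $\Gamma[U]$ has $T$ edge-disjoint induced matchings, each with at least $\rho|U|$ edges. Let $\operatorname{rs}(n,\rho)$ be its maximum over bipartite graphs with at most $n$ vertices. Unions of such matchings are called Ruzsa–Szemerédi graphs.

Two classical bounds locate this function. Ruzsa and Szemerédi (1978) showed that $\operatorname{rs}(n,\rho)=o(n)$ for fixed $\rho$. Fischer et al. (2002) showed that, for an absolute $\rho_0>0$ and large $n$,
$$\operatorname{rs}(n,\rho_0)\ge n^{c/\log\log n}.\tag{3}$$

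**Theorem 1 (Testing few gates).** *Let $\Gamma$ be bipartite on $d\ge2$ vertices. Let $k\ge2$ and $0<\varepsilon\le1$, and put $\eta=\varepsilon/(10k)$. Then*
$$Q_k(\Gamma,\varepsilon)\le \frac{C\log(d/\eta)}{\eta^{2}}\,\min\left\{d^2,\ \frac{d\,\bigl(1+\operatorname{rs}(\Gamma,\eta^2)\bigr)}{\eta}\right\}.$$
*The trials can be chosen from the workload before any outcome is seen.*

The learner groups queries of comparable probability. Within each group, it marks large induced matchings until no unmarked one remains. It tests the marked gates and those touching very likely queries, and treats the rest as broken. Unmarked gates within a group matter little, since otherwise they would supply another large induced matching. A gate between queries of very different probability can be avoided by dropping the rarer query. Appendix A gives the proof.

A biclique has $\operatorname{rs}(\Gamma,\rho)\le\rho^{-2}$. At fixed depth and accuracy, the learner therefore tests only $O(d)$ of its gates, whatever the workload.

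## 4 Can adaptive calibration do better?

On a path, a standard testing argument settles the question.

**Proposition 1 (Independent gate decisions).** *Suppose that $\Gamma$ has an induced matching with $\nu+1\ge2$ edges, and let $k\ge2$. For some known workload, every adaptive learner using at most $Q\ge1$ trials has worst-case expected loss at least $\frac1{20}\min\{1,\sqrt{\nu/Q}\}$.*

A path with $d\ge5$ vertices allows $\nu\ge d/7$. The request lower bound in Roll (2026, Theorem 4) uses a fixed, known channel, so calibration cannot affect it. The law (1) therefore holds on these paths for adaptive learners too.

Independent decisions of this kind give at most order $d/\varepsilon^2$ trials. A larger bound requires many matchings that compete for the same qubits.

**Theorem 2 (Induced matchings force calibration).** *Let $k\ge2$. Suppose that an $n$-vertex bipartite graph has $T\ge4$ edge-disjoint induced matchings $M_0,\dots,M_{T-1}$, each with exactly $\rho n\ge1$ edges. Suppose that a Boolean circuit of size $s$ maps the binary expansion of $t$ to the indicator of the vertex set of $M_t$. If $d\ge\max\{C,\ k(s+n)\log^Cd\}$, then*
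$$Q_k\!\left(d,\frac{c\rho}{k}\right)\ \ge\ \frac{\rho\,d\,T}{k\log^Cd}.$$
*The bound holds with all visibilities equal to one, and even if each trial reveals its parameter exactly.*

Two obstacles prevent a direct use of the given graph. First, an encoder could ignore all the matchings and serve one color class, which needs no gates. We add a fixed control graph whose queries penalize departures from an intended list of allocations. Its paths encode a probabilistically checkable proof that the allocation belongs to the list. The penalty for each departure is at least what that departure can gain (Appendix C).

Second, the average quality of a matching can be estimated from a few tests. We therefore give each edge two versions, only one of which works, and require the choices of version to form a codeword. In one hidden matching, the working versions form a codeword. In every other matching they are random, and with high probability no codeword selects more than three quarters of them. Small sets of codeword coordinates are exactly uniform. A candidate thus looks random until the learner has tested many of its gates, and this cost is paid for a constant fraction of the candidates (Appendix D).

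## 5 Consequences for the calibration law

**Theorem 3 (The cost of calibration).** *Fix $k\ge2$ and let $d\to\infty$.*

*(a) If $\varepsilon\le\exp(-C\sqrt{\log d})$ and $\varepsilon=d^{-o(1)}$, then*
$$Q_k(d,\varepsilon)=d^{2\pm o(1)}.$$

*(b) For fixed $0<\varepsilon\le1/(4Ck)$ and all sufficiently large $d$,*
$$\frac{d\,\operatorname{rs}(d^{1/3},\,Ck\varepsilon)}{\log^Cd}\ \le\ Q_k(d,\varepsilon)\ \le\ O_{k,\varepsilon}\!\left(d\,\operatorname{rs}\!\Bigl(d,\frac{\varepsilon^2}{100k^2}\Bigr)\log d\right).$$

At the accuracy in part (a), $d^{1+o(1)}$ requests suffice. The two resources are therefore almost quadratically separated. In particular, no calibration bound of the form $d^{2-\alpha}\operatorname{poly}(1/\varepsilon)$, with $\alpha>0$, holds on all bipartite graphs. The separation requires entanglement: depth-one allocations use no CZ gates and depend on only $d$ parameters.

**Corollary 1 (Fixed accuracy).** *Fix $k\ge2$. For every sufficiently small fixed $\varepsilon>0$,*
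$$Q_k(d,\varepsilon)\ge d^{1+\Omega(1/\log\log d)}.$$
*Moreover, the following statements are equivalent:*

1. *$Q_k(d,\varepsilon)\le d^{1+o(1)}$ for every fixed $\varepsilon>0$.*
2. *$\operatorname{rs}(n,\rho)\le n^{o(1)}$ for every fixed $\rho>0$.*

**Calibration from responses.** Roll (2026, Appendix M) also considers trials that prepare an allocation and observe its answer to one query. On our hard instances, that answer depends on at most $k-1$ unknown parameters. Theorem 2 therefore covers such trials after division by $k-1$.

**Weak faults.** The hard instances use gates of reliability zero or one. Replacing zero by any fixed $\gamma<1$ multiplies the loss bound by $\min\{1,2(1-\gamma)\}$ and leaves the trial bound unchanged.

## 6 Related work and implications

The model and the law (1) are due to Roll (2026). That paper's calibration lower bound concerns equal sampling on paths and is linear in $d$ at fixed accuracy. Proposition 1 is a routine adaptive form of Assouad's method (Yu, 1997). The main contributions here are Theorems 1–3.

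Induced matchings have served as a complexity measure before. Fischer et al. (2002) used them for lower bounds on nonadaptive monotonicity testing. Goel, Kapralov and Khanna (2012) related their density to the size of matching covers in both directions, which is the closest precedent for Theorem 3(b). Behnezhad and Ghafari (2024) bounded the update time of dynamic matching by an ordered variant. Hiding one special matching among many is a standard idea in this literature. In our setting the graph is public, the tests are adaptive, and the encoder may avoid edges altogether.

Our lower bound combines that idea with three established tools. Codes with uniform small projections defeat adaptive testers, as in Bogdanov, Obata and Trevisan (2002) and Ben-Sasson, Harsha and Raskhodnikova (2005). Encoding a proof by consistent local views follows Feige et al. (1996). The short proofs themselves come from Dinur (2007), building on Ben-Sasson and Sudan (2008).

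Several limits remain. The comparator is the circuit family of Section 2, and each trial addresses one parameter or one response. The hard graphs have queries of large weight, as they must when far more than $d$ gates matter. Theorem 1 counts trials and makes no claim about running time. The two sides of Theorem 3(b) use different arguments of $\operatorname{rs}$, and we do not know whether the equivalent statements in Corollary 1 are true. Either way, the cost of calibrating a memory can exceed the cost of learning its workload by more than any polylogarithmic factor.

---

*Appendix guide.* Appendices A and B prove Theorem 1 and Proposition 1. Appendix C builds the control graph, and Appendix D uses it to prove Theorem 2. Appendix E derives Theorem 3 and Corollary 1.

## A Proof of the upper bound

### A.1 The tested gates

Put $\rho=\eta^2$ and $T=\operatorname{rs}(\Gamma,\rho)$. For integers $j\ge0$, define
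$$U_j=\{i:\ \eta2^{-j-1}<\pi_i\le2^{-j}\}.$$
Membership means $\pi_i\le2^{-j}<2\pi_i/\eta$. Each vertex therefore lies in at most $2+\log_2(1/\eta)$ of these sets. Summing a geometric series for each vertex gives
$$\sum_j2^{-j}|U_j|\le4/\eta.\tag{4}$$

For each nonempty $U_j$, choose an inclusion-maximal collection of edge-disjoint induced matchings of $\Gamma[U_j]$, each with at least $\rho|U_j|$ edges. Let $F$ contain all their edges, together with every edge touching a vertex with $\pi_i\ge\eta$. There are at most $1/\eta$ such vertices, so
$$|F|\le\frac d\eta+\frac T2\sum_j|U_j|=O\!\left(\frac{d(1+T)}{\eta}\right).$$
Let $f^F$ be the score obtained by setting $\gamma_e=0$ for $e\notin F$. Then $f^F\le f$.

### A.2 The other gates matter little

We show that every allocation $S$ contains an allocation $S'$ with
$$f^F(S')\ge f(S)-6k\eta.\tag{5}$$

Call an edge $ii'$ *balanced* if $\min(\pi_i,\pi_{i'})>\eta\max(\pi_i,\pi_{i'})$. A balanced edge has *level* $j$ when $2^{-j-1}<\max(\pi_i,\pi_{i'})\le2^{-j}$. Both of its endpoints then lie in $U_j$.

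Fix an odd component $S_0$ of $\Gamma[S]$. Outside $S_0$, delete a lighter endpoint of every unbalanced edge of $\Gamma[S]$. Call the remaining set $S'$. It is an allocation because $S_0$ is still a component.

Each deleted vertex has at most $\eta$ times the weight of a neighbor in $S$. Each vertex of $S$ has fewer than $k$ neighbors in $S$, so the deleted weight is at most $k\eta$. Deletion cannot lower a surviving contrast. Hence $f(S')\ge f(S)-k\eta$.

The difference $f(S')-f^F(S')$ is at most the total weight of vertices that touch an edge of $\Gamma[S']$ outside $F$. Inside $S_0$, each such vertex has weight below $\eta$. These vertices contribute at most $k\eta$.

Outside $S_0$, every remaining edge is balanced. Fix $j$, and choose one level-$j$ edge outside $F$ from each component of $\Gamma[S'\setminus S_0]$ that has one. The chosen edges form an induced matching of $\Gamma[U_j]$ that avoids $F$. By maximality, it has at most $\rho|U_j|$ edges.

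Each of these components has at most $k$ vertices, and an endpoint of a level-$j$ edge has weight at most $2^{-j}$. Level $j$ therefore contributes at most $k\rho|U_j|2^{-j}$. By (4), all levels together contribute at most $4k\rho/\eta=4k\eta$. This proves (5).

### A.3 Estimation

Test every visibility and every edge of $F$ exactly $B=\lceil2\eta^{-2}\log(2d^2/\eta)\rceil$ times. Clip the sample means to $[0,1]$ and set all other edge parameters to zero. Return an allocation $\widehat S$ that maximizes the resulting score $\widehat f$.

At most $d^2$ parameters are tested. By Hoeffding's inequality, all their estimates are within $\eta$, except with probability $\eta$. Each contrast is a product of at most $k$ parameters in $[0,1]$. On this event, $|\widehat f-f^F|\le k\eta$ for every allocation.

Applying (5) to an optimal $S$ now gives
$$f(\widehat S)\ge f^F(\widehat S)\ge f^F(S')-2k\eta\ge f^*-8k\eta.$$
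The expected loss is at most $8k\eta+\eta\le\varepsilon$. The number of trials is $B(d+|F|)$, which proves Theorem 1. ∎

## B Adaptive tests of independent gates

Set one edge of the matching aside. Let the workload be uniform on the $2\nu$ endpoints of the other edges. Give these edges reliabilities $\gamma_e=\frac12+\sigma_e\delta$, where the signs $\sigma_e$ are independent and uniform and
$$\delta=\tfrac15\min\{1,\sqrt{\nu/Q}\}.$$
All other parameters equal one.

An edge contributes $(1+2\sigma_e\delta)/(2\nu)$ if both endpoints are selected, and at most $1/(2\nu)$ otherwise. The better choice can be made on all edges at once, since the matching is induced. One endpoint of the spare edge supplies an odd component. Interpret the selection of both endpoints as the guess $\sigma_e=+1$, and anything else as the guess $\sigma_e=-1$. Each wrong guess costs at least $\delta/\nu$.

A trial on $e$ has success probability $3/4\pm\delta/2$. The KL divergence between these two laws is at most $10\delta^2$. Let $\mathbb P_\sigma$ be the law of the transcript, let $N_e$ count the trials on $e$, and let $\sigma^e$ be $\sigma$ with sign $e$ flipped. The chain rule gives
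$$\operatorname{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^e})\le10\delta^2\,\mathbb E_\sigma N_e.$$

Since $\sum_eN_e\le Q$, the inequalities of Pinsker and Jensen bound the total variation, averaged over $\sigma$ and $e$, by $\sqrt{5\delta^2Q/\nu}<1/2$. The expected number of wrong guesses is therefore at least $\nu/4$. The expected loss is at least $\delta/4$, which proves Proposition 1. ∎

## C Restricting the allocation with a fixed graph

### C.1 Statement

We use the following published result.

**Assignment testers (Dinur, 2007, Section 9).** *There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $c_0>0$ with the following property. Every satisfiable Boolean circuit of size $s$ has a system of at most $s\operatorname{polylog}s$ constraints, each on at most two variables. The variables are the Boolean inputs of the circuit and auxiliary variables over $\Sigma$. Every accepted input extends to an assignment satisfying all the constraints. If an input has relative Hamming distance $\delta$ from the set of accepted inputs, then each of its extensions violates at least a $c_0\delta$ fraction of the constraints.*

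Let $H$ be a bipartite graph on a set $W$ of $p\ge3$ vertices. Let $P$ map bit strings $\omega$, of a fixed length at most $2p$, to subsets of $W$. Assume that every component of every $H[P(\omega)]$ has at most $k$ vertices. Given reliabilities on the edges of $H$ and unit visibilities, define
$$g(\omega)=\max_{S'\subseteq P(\omega)}\ \sum_{i\in S'}b_i(S').$$

**Lemma 1 (Control graph).** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, and suppose that a circuit of size at most $s$, where $s\ge p$, computes the indicator of $P(\omega)$. For every $d\ge C_0ks\log^{C_0}s$, there are*

- *a bipartite graph $\Gamma$ on $d$ vertices containing $H$ as an induced subgraph,*
- *a workload, a number $a$ and a scale $0<\Lambda\le C_0kp$, and*
- *a map $S\mapsto\omega(S)$ on the depth-$k$ allocations of $\Gamma$,*

*such that, for every channel whose parameters outside $E(H)$ equal one,*
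$$\Lambda f(S)\le a+g(\omega(S))\ \text{ for all }S,\qquad \Lambda f^*=a+\max_\omega g(\omega).\tag{6}$$

None of these objects depends on the channel.

### C.2 Construction

Apply the assignment tester to a circuit of size $O(s)$ that accepts $(w,\omega)$ exactly when $w=\mathbf 1_{P(\omega)}$. This circuit has at most $3p$ inputs. Let $M$ be the number of constraints, and put $\lambda=3p/(c_0M)$.

A *view* is a constraint together with a satisfying assignment to its variables, with Boolean values on input variables. The number $M'$ of views is at most $|\Sigma|^2M$. Two views *conflict* if they give some variable different values. In particular, distinct views of one constraint conflict.

For each view, add a path with positions $1,\dots,2k+1$. Call positions $k$ and $k+3$ its *ports*. Color the positions by parity, and identify these two colors with the two colors of $H$. Each path then has one port of each color. Add two kinds of *connecting edges*:

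- For two conflicting views, join a port of one to the oppositely colored port of the other.
- If a view sets $w_i=0$, join $i\in W$ to the oppositely colored port of that view.

Add isolated vertices to bring the total to $d$. For large $C_0$, at least one is added. The resulting graph $\Gamma$ is bipartite.

Give weight one to each vertex of $W$, weight $\lambda$ to each path vertex, and weight zero to the added isolated vertices. The total weight is
$$\Lambda=p+(2k+1)\lambda M'\le C_0kp.$$
Divide by $\Lambda$ to obtain the workload, and put $a=(2k-1)\lambda M'+\lambda M$.

### C.3 Leaving the list does not help

Fix an allocation $S$. It selects at most $2k$ vertices from each path. Call a view *active* if exactly $2k$ are selected.

The omitted vertex of an active path must be its center, since any other choice leaves a run longer than $k$. Both ports then lie in selected runs of exactly $k$ vertices. Neither port can have a selected neighbor outside its run. It follows that active views do not conflict, and that no active view sets $w_i=0$ for an $i\in S\cap W$.

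We can therefore fix an assignment that agrees with all active views, is Boolean on the inputs, and has $w_i=1$ throughout $S\cap W$. Define $\omega(S)$ by choosing an accepted input $(\mathbf 1_{P(\omega(S))},\omega(S))$ nearest to the input part of this assignment. Write $P=P(\omega(S))$ and $u=|(S\cap W)\setminus P|$.

The Hamming distance to that accepted input is at least $u$. The assignment thus violates at least $c_0Mu/(3p)=u/\lambda$ constraints. A violated constraint has no active view, and any other constraint has at most one. The paths therefore contribute at most
$$(2k-1)\lambda M'+\lambda(M-u/\lambda)=a-u$$
to $\Lambda f(S)$.

Deleting vertices cannot lower a surviving contrast. Hence $W$ contributes
$$\sum_{i\in S\cap W}b_i(S)\le u+\sum_{i\in S\cap P}b_i(S\cap P)\le u+g(\omega(S)).$$
Adding the two bounds proves the inequality in (6).

### C.4 Attainment

Fix $\omega$, and extend $(\mathbf 1_{P(\omega)},\omega)$ to a satisfying assignment. Exactly $M$ views agree with it. On their paths, select everything except the center. On all other paths, select everything except the two ports. This leaves runs of lengths $k-1$, $2$ and $k-2$, which fit because $k\ge2$.

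Also select a subset of $P(\omega)$ attaining $g(\omega)$, and one of the added isolated vertices.

No connecting edge has both endpoints selected. Indeed, ports are selected only on views that agree with the assignment. Such views do not conflict, and they set $w_i=0$ only for $i\notin P(\omega)$. Every component therefore has at most $k$ vertices, and the isolated vertex is an odd component.

All selected path vertices have contrast one. This allocation has $\Lambda f=a+g(\omega)$, which completes the proof of Lemma 1. ∎

## D Proof of the lower bound

Put $r=\rho n$. Keep the first $T'$ matchings, where $T'$ is the largest power of two not exceeding $T$, and discard all other edges. Then $T'\ge\max\{4,T/2\}$.

For an absolute constant $C_1$ fixed below, set
$$N=\left\lfloor\frac{d}{kn\log^{C_1}d}\right\rfloor,\qquad L=nN.$$
Take the constant in Theorem 2 to satisfy $C\ge C_1+2$. The hypothesis gives
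$$N\ge\lfloor\log^2d\rfloor,\qquad L\ge\frac{d}{2k\log^{C_1}d}\ge s.\tag{7}$$
Increasing $C$ also lets us assume that $d$ exceeds any absolute constant.

### D.1 The candidates

The graph $H$ has vertices $(x,j,+)$ and $(x,j,-)$ for each left vertex $x$, and a vertex $(y,j)$ for each right vertex $y$, where $1\le j\le N$. For each edge $xy$, join $(y,j)$ to both $(x,j,+)$ and $(x,j,-)$. The number of vertices satisfies $L\le p\le2L$.

Put
$$\ell=\lceil\log_2L\rceil,\qquad h=\left\lfloor\frac{rN}{10\ell}\right\rfloor\ge\frac{rN}{40\log d}.$$
Assign distinct points of $\mathbb F_{2^\ell}$ to the pairs $(x,j)$. For a polynomial $\phi$ of degree below $h$ over this field, let $z_{xj}(\phi)\in\{+,-\}$ encode the first bit of its value at the point $(x,j)$.

There are $2^{h\ell}\le2^{rN/10}$ such polynomials. By interpolation, any $h$ of the signs $z_{xj}(\phi)$ are independent and uniform when $\phi$ is uniform.

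For $\omega=(t,\phi)$, define
$$P(t,\phi)=\bigcup_{xy\in M_t}\ \bigcup_{j=1}^N\ \bigl\{(x,j,z_{xj}(\phi)),\ (y,j)\bigr\}.$$
Because $M_t$ is induced, this set induces a matching with $rN$ edges in $H$. Distinct induced matchings have distinct vertex sets, so $T'\le2^n$. The string $\omega$ therefore has at most $n+rN/10\le2p$ bits.

Fast multipoint evaluation computes all the signs with a circuit of size $L\operatorname{polylog}L$ (von zur Gathen and Gerhard, 2013, Chapters 8 and 10). Since $s\le L$, the indicator of $P(t,\phi)$ also has a circuit of size $L\operatorname{polylog}L$. Lemma 1 then requires at most $kL\log^{C_1}L$ vertices for some absolute $C_1$. This fixes $C_1$, and the choice of $N$ makes the requirement at most $d$.

Let $\Gamma$ and its workload be given by the lemma. Both are known to the learner.

### D.2 The channel

For each edge $xy$ and each $j$, a hidden sign $\sigma_{xy,j}$ determines which version works. The edge from $(y,j)$ to $(x,j,\sigma_{xy,j})$ has reliability one, and the other version has reliability zero. All remaining parameters equal one. The $rN$ signs with $xy\in M_t$ form *block $t$*.

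An edge induced by $P(t,\phi)$ contributes two to $g$ if it works. Otherwise the best choice is a single endpoint, which contributes one. Thus
$$g(t,\phi)=rN+\#\{(xy,j):\ xy\in M_t,\ \sigma_{xy,j}=z_{xj}(\phi)\}.\tag{8}$$

Under $\mathbb P_t$, draw a uniform polynomial $\phi^*$ and set $\sigma_{xy,j}=z_{xj}(\phi^*)$ in block $t$. All other signs are independent and uniform. Distinct entries of a block have distinct pairs $(x,j)$, so any $h$ signs in block $t$ are also independent and uniform.

Our prior chooses $t^*$ uniformly and then draws the channel from $\mathbb P_{t^*}$. By (8), $\max_\omega g(\omega)=2rN$.

For $t\ne t^*$ and fixed $\phi$, the count in (8) is binomial with parameters $rN$ and $1/2$. It exceeds $3rN/4$ with probability at most $e^{-rN/8}$. By (7),
$$T'\,2^{rN/10}e^{-rN/8}\le d^2e^{-rN/20}\le\tfrac14.$$
Hence, with probability at least $3/4$,
$$g(t,\phi)\le\tfrac74rN\qquad\text{for all }t\ne t^*\text{ and all }\phi.\tag{9}$$

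### D.3 The learner misses the hidden block

Let each trial reveal its parameter exactly. This can only help the learner, and one trial discloses at most one sign. To bound the average loss under the prior, we may fix the learner's randomness. It is then a decision tree that reads at most $Q$ signs and outputs an allocation $\widehat S$. Let $\widehat t$ be the first coordinate of $\omega(\widehat S)$.

Suppose that $Q\le hT'/4$. Let $\mathcal E_t$ be the event that the learner reads at most $h$ signs of block $t$ and has $\widehat t\ne t$. Let $\mathbb P_{\rm unif}$ make all signs independent and uniform.

The event $\mathcal E_t$ is a disjoint union of leaves. Each of these leaves fixes at most $h$ signs in block $t$, together with some signs in other blocks. It therefore has the same probability under $\mathbb P_t$ and $\mathbb P_{\rm unif}$.

At any leaf, $\mathcal E_t$ fails for at most $1+Q/h\le T'/2$ indices $t$. Consequently,
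$$\Pr(\widehat t\ne t^*)\ge\frac1{T'}\sum_t\mathbb P_t(\mathcal E_t)=\frac1{T'}\sum_t\mathbb P_{\rm unif}(\mathcal E_t)\ge\frac12.$$

With probability at least $1/4$, both $\widehat t\ne t^*$ and (9) hold. On this event, (6) gives
$$f^*-f(\widehat S)\ge\frac{rN}{4\Lambda}\ge\frac{\rho}{8C_0k}.$$
The average loss is thus at least $\rho/(32C_0k)$. For every randomized learner, some channel gives at least this expected loss.

Finally,
$$\frac{hT'}4\ge\frac{\rho LT}{320\log d}\ge\frac{\rho\,d\,T}{640\,k\log^{C_1+1}d}\ge\frac{\rho\,d\,T}{k\log^Cd}.$$
Taking $c=1/(33C_0)$ proves Theorem 2. ∎

If a faulty version has reliability $\gamma$ instead of zero, its edge contributes $\max\{1,2\gamma\}$ to $g$. All differences in (8) are then multiplied by $\min\{1,2(1-\gamma)\}$. This proves the statement about weak faults in Section 5.

## E Proof of the calibration law

Both upper bounds in Theorem 3 follow from Theorem 1. For the lower bounds, write $c_2,C_2$ for the constants in Theorem 2. We use the fact that $Q_k(d,\varepsilon)$ is nonincreasing in $\varepsilon$.

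### E.1 Vanishing accuracy

We use the construction of Ruzsa and Szemerédi (1978). By Behrend (1946), for large $q$ there is a set $J\subseteq\{1,\dots,q\}$ with no nontrivial three-term arithmetic progression and with $|J|\ge q\exp(-C_3\sqrt{\log q})$, where $C_3$ is absolute.

Take left vertices $1,\dots,2q$ and right vertices $1,\dots,3q$. Let the graph be the union of the matchings
$$M_t=\{(t+b,\ t+2b):b\in J\},\qquad 0\le t<q.$$
An edge determines both $b$ and $t$, so the matchings are edge-disjoint. If $(t+b,\,t+2b')$ is an edge with $b,b'\in J$, then $2b'-b\in J$. The progression $b,\ b',\ 2b'-b$ must be trivial, so $b=b'$. Each matching is therefore induced.

The indicator of the vertex set of $M_t$ consists of two fixed strings shifted by $t$. One conditional shift for each bit of $t$ computes it with $O(q\log q)$ gates.

Set $q=\lfloor d/(k\log^{C_2+2}d)\rfloor$. For large $d$, Theorem 2 applies with
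$$n=5q,\qquad T=q,\qquad \rho\ge\tfrac15\exp(-C_3\sqrt{\log d}).$$
Since $k$ is fixed, eventually $c_2\rho/k\ge\exp(-(C_3+1)\sqrt{\log d})$. Every $\varepsilon$ at most the latter quantity thus satisfies
$$Q_k(d,\varepsilon)\ge d^2\exp\bigl(-O(\sqrt{\log d})\bigr).$$
This proves part (a) for $C\ge C_3+1$.

### E.2 Fixed accuracy

Take $C\ge\max\{1/c_2,\ C_2+1\}$ and put $\rho=Ck\varepsilon\le1/4$. Choose a bipartite graph on $n\le d^{1/3}$ vertices with $T=\operatorname{rs}(d^{1/3},\rho)$ edge-disjoint induced matchings, each with at least $\rho n$ edges. The four edges of $K_{2,2}$ show that $T\ge4$. Counting edges gives $T\le n/\rho$.

Trim each matching to exactly $\lceil\rho n\rceil$ edges. A lookup circuit of size $O(nT)=O(d^{2/3}/\rho)$ lists their vertex sets. Theorem 2 therefore applies for large $d$, with relative matching size at least $\rho$. Since $c_2\rho/k\ge\varepsilon$, it gives
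$$Q_k(d,\varepsilon)\ge\frac{\rho\,d\,T}{k\log^{C_2}d}\ge\frac{d\,T}{\log^Cd}.$$
This proves part (b). ∎

### E.3 The corollary

For $Ck\varepsilon\le\min\{\rho_0,1/4\}$, insert (3) into the lower bound of Theorem 3(b). The factor $d^{\Omega(1/\log\log d)}$ absorbs the logarithms, which gives the first claim.

Statement 2 implies statement 1 by Theorem 1. Conversely, assume statement 1, fix $\rho\le1/4$, and put $\varepsilon=\rho/(Ck)$. Theorem 3(b) with $d=n^3$ gives
$$\operatorname{rs}(n,\rho)\le\frac{Q_k(n^3,\varepsilon)\,\log^C(n^3)}{n^3}\le n^{o(1)}.$$
Larger values of $\rho$ follow by monotonicity. ∎
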